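# The Sample Complexity of Generalization in Gradients for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex Lipschitz problems are learnable in function values at the rate $1/\sqrt n$, whatever their dimension and smoothness. We show that this fails for gradients. For every sample size there is a convex, $1$-Lipschitz and differentiable loss on which every algorithm returns a model whose population gradient has norm at least an absolute constant. We then determine the statistical price of poor smoothness. Suppose the losses are convex, their gradients have variance $\sigma^2$, and the population risk is $L$-smooth with initial gap $\Delta$. Up to a factor $\log\log\kappa$, the dimension-free sample complexity of finding an $\epsilon$-stationary point is $\sigma^2\epsilon^{-2}\log\kappa$, where $\kappa=L\Delta/\epsilon^2$. This closes, up to that factor, the gap between $\sigma^2\epsilon^{-2}$ and $\sigma^2\epsilon^{-2}\log^3\kappa$ left open by Foster et al. (2019), and improves both ends. The upper bound is attained by a one-pass proximal algorithm. We also prove that in dimension $d$, convex $G$-Lipschitz losses admit the rate $G\sqrt{d/n}$, which does not depend on smoothness.

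*Keywords:* Learning Theory, Algorithmic Stability, Stochastic Convex Optimization, Stationary Points, Sample Complexity

## 1. Introduction

The quality of a learned model can be measured by its population risk $F$ or by the gradient $\nabla F$. For convex Lipschitz losses on a bounded domain, the first criterion is well understood. Uniform convergence may fail, but stable algorithms attain excess risk $O(1/\sqrt n)$ in every dimension and with no smoothness assumption [23]. The second criterion asks whether the first-order optimality condition holds on new data. Unlike excess risk, it can be estimated from a test set, and it remains meaningful for nonconvex problems.

Stability is also a main tool for the second criterion. Suppose gradients are bounded by $G$, and replacing the $i$-th example of the dataset $S$ changes $\nabla f(A(S);z)$ by at most $\beta_i$ for every $z$. Then for $\delta\le 1/e$, with probability at least $1-\delta$,

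$$\|\nabla F(A(S))-\nabla F_S(A(S))\|\lesssim \Big(\frac1n\sum_{i=1}^n\beta_i^2\Big)^{\frac12}\log\frac1\delta+G\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac12}.\tag{1.1}$$

Here $F_S$ is the empirical risk and $\lesssim$ hides absolute constants. Fan and Lei [11] proved this bound with an extra factor $\log n$ in the first term, which was removed in [21]. Their applications to stochastic gradient descent (SGD) show an asymmetry. The bounds in function values cover nonsmooth losses, while the bounds in gradients need smoothness.

Smoothness also appears in the best bounds we know for arbitrary algorithms. Let $\mathfrak n(\epsilon)$ be the dimension-free number of examples needed to get $\mathbb E\|\nabla F(A(S))\|\le\epsilon$ with convex losses. Foster et al. [14] proved

$$\frac{\sigma^2}{\epsilon^2}\lesssim\mathfrak n(\epsilon)\lesssim\frac{\sigma^2}{\epsilon^2}\log^3\kappa,\qquad \kappa=\frac{L\Delta}{\epsilon^2}.\tag{1.2}$$

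They removed the dependence on $L$ in dimension one, and left the gap in Eq. (1.2) open. This leaves three questions.

- Is smoothness needed for generalization in gradients, or is it an artifact of the known analyses?
- If it is needed, what is the right dependence on $\kappa$?
- Can it be avoided in a fixed dimension larger than one?

Our contributions are as follows.

- We prove that smoothness is needed. For every $n$ there is a convex $1$-Lipschitz loss on which no algorithm makes the population gradient smaller than a constant. The algorithm may see each sampled loss function in full and may use unlimited computation. Hence no algorithm can be stable in gradients on this loss while making the empirical gradient small.

- We replace Eq. (1.2) by
$$\frac{\sigma^2}{\epsilon^2}\,\frac{\log\kappa}{\log\log\kappa}\lesssim\mathfrak n(\epsilon)\lesssim\frac{\sigma^2}{\epsilon^2}\log\kappa.\tag{1.3}$$
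The upper bound comes from a one-pass algorithm with at most two proximal evaluations per example.

- We show that in dimension $d$, a randomly perturbed empirical minimizer attains the rate $G\sqrt{d/n}$ for every $L$. Thus the obstruction requires both high dimension and poor smoothness.

Section 2 discusses related work. Section 3 states the main results, and Section 4 applies them to sample complexity and stability. Sections 5 and 6 contain the proofs of the lower and upper bounds. Section 7 concludes.

## 2. Related Work

### 2.1. Generalization in Gradients

High-probability bounds for uniformly stable algorithms were developed in [6, 13, 7]. Stability in gradients was studied in expectation in [18] and with high probability in [11, 21]. Uniform convergence of gradients was studied in [15]. These results give sufficient conditions for generalization. They do not determine whether some algorithm can succeed on a given class of problems.

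For convex problems, recursive regularization [1] yields the upper bound in Eq. (1.2). A lower bound of order $\sigma^2\epsilon^{-2}\log\kappa$ is known for the number of *queries* to a stochastic first-order oracle [14]. It rests on noisy binary search and does not apply when the sampled functions are visible. The nonconvex lower bounds in [4] also count oracle queries.

### 2.2. Lower Bounds from Data Reuse

Particular methods, such as empirical risk minimization and gradient descent, can overfit on convex problems in high dimension [23, 12, 3]. Fingerprinting arguments [26] show that an accurate convex learner reveals some of its examples [5]. In these constructions a suitable algorithm still learns.

Interactive fingerprinting gives lower bounds against all mechanisms for answering adaptive queries [16, 24]. An analyst identifies the examples used so far, and then asks queries about which they are uninformative. Our proof follows this plan. Those attacks, however, use an analyst who knows the distribution. The difficulty of removing this advantage is studied in [10, 22]. In our setting there is no analyst, and the whole interaction must be encoded in one convex loss known to the learner.

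## 3. Main Results

### 3.1. Problem Setup

Let $S=(z_1,\ldots,z_n)$ be drawn independently from a distribution $\rho$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss. Write $F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)]$ and $F_S(\mathbf w)=\frac1n\sum_i f(\mathbf w;z_i)$. An algorithm $A$ is a measurable, possibly randomized, rule that maps the sampled functions to a point of $\mathbb R^d$. It may know the parameters of the problem class. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each $f(\cdot;z)$ is convex and differentiable. The risk $F$ is finite and $L$-smooth, and $F(0)-\inf F\le\Delta$. For every $\mathbf w$ we have $\mathbb E_z\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|^2\le\sigma^2$.

### 3.2. Lower Bound

Our first theorem applies to every algorithm, even one that knows the loss and the prior. It is proved in Section 5.

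**Theorem 1** (Lower Bound). *For all integers $2\le T\le n$ there are a dimension $d$, a finite set $\mathcal Z$, a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ and a prior over distributions $\rho$ with the following properties.*

1. *Each $f(\cdot;z)$ is convex, $1$-Lipschitz and $n^{CT}$-smooth, with $f(0;z)\le1$. For every $\rho$, the risk $F$ has a minimizer of norm at most $2$.*
2. *For every algorithm $A$, with probability at least $0.9$ over $\rho$, $S$ and $A$,*
$$\|\nabla F(A(S))\|\ge c\sqrt{T/n}.$$

**Remark 1.** For $T=n$ the gradient is at least a constant. On the same instance, projected SGD attains excess risk $O(1/\sqrt n)$ by the first property. So convex Lipschitz problems are learnable in function values, but not in gradients, uniformly over dimension and smoothness. The cause is not a failure of differentiability, since every loss in Theorem 1 has a Lipschitz gradient.

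### 3.3. Dimension-Free Upper Bound

For $r>0$, define the proximal gradient

$$g_r(\mathbf w;z)=\frac1r\Big(\mathbf w-\arg\min_{\mathbf x}\Big\{f(\mathbf x;z)+\frac{\|\mathbf x-\mathbf w\|^2}{2r}\Big\}\Big),\qquad \bar g_r(\mathbf w)=\mathbb E_z[g_r(\mathbf w;z)].$$

Given $(\mathbf w_0,\mathbf v_0,r_0)$ and $\gamma\ge0$, consider the recursion

$$\begin{aligned}
\mathbf w_t&=\mathbf w_{t-1}-\tfrac18r_{t-1}\mathbf v_{t-1},\qquad r_t=(1-\gamma)r_{t-1},\\
\mathbf v_t&=\mathbf v_{t-1}+g_{r_t}(\mathbf w_t;z_t)-g_{r_{t-1}}(\mathbf w_{t-1};z_t),
\end{aligned}\tag{3.1}$$

where each $z_t$ is a fresh example.

**Definition 1** (Proximal Continuation). Let $0<\lambda\le L$, and let $b\ge60$ and $J\ge1$ be integers. Put $r_0=1/(\lambda b)$ and start at the origin.

1. Repeat the following round $J$ times. Let $\mathbf w_0$ be the current point, and let $\mathbf v_0$ be the average of $g_{r_0}(\mathbf w_0;z)$ over $b$ fresh examples. Run Eq. (3.1) with $\gamma=0$ for $24b$ steps.
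2. Let $\mathbf w_0$ be the current point and $\mathbf v_0=0$. Run Eq. (3.1) with $\gamma=1/b$ for $\lceil b\log(L/\lambda)\rceil$ steps, and return the last iterate.

**Theorem 2** (Dimension-Free Bound). *Let Assumption 1 hold and let each loss be $\lambda$-strongly convex. Proximal continuation uses $25bJ+\lceil b\log(L/\lambda)\rceil$ examples and satisfies*

$$\mathbb E\|\nabla F(A(S))\|^2\lesssim\frac{\sigma^2}{b}+\frac{L}{2^J\lambda}\Big(\|\nabla F(0)\|^2+\frac{\sigma^2}{b}\Big).$$

**Remark 2.** The first phase is inexact SARAH [19, 20] applied to the Moreau envelopes of the losses. Proximal gradients were used for variance reduction in [9], and decreasing smoothing parameters appear in [2]. The new point is the analysis of the second phase. Recursive regularization incurs a fresh statistical error at each of $\log(L/\lambda)$ scales, and adding these errors leads to the cube in Eq. (1.2). In Eq. (3.1) the variances telescope, so their sum over all scales is $O(\sigma^2/b)$.

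### 3.4. Smoothness-Free Upper Bound

**Theorem 3** (Smoothness-Free Bound). *Let Assumption 1 hold and let each loss be $G$-Lipschitz. There is an algorithm with*

$$\mathbb E\|\nabla F(A(S))\|\lesssim G\sqrt{d/n}.$$

**Remark 3.** The parameters $L$ and $\Delta$ enter only the tuning of the algorithm. A standard covering argument for gradients would instead produce a logarithm of the smoothness parameter. We use objective perturbation [8], and show that it is stable in total variation *on average over the examples*. The trace argument is related to those used for exp-concave losses [17].

## 4. Applications to Sample Complexity and Stability

### 4.1. Sample Complexity

Let $\mathfrak n(\epsilon)$ be the least $n$ such that, in every dimension, some algorithm guarantees $\mathbb E\|\nabla F(A(S))\|\le\epsilon$ on all problems satisfying Assumption 1.

We use a standard reduction to the strongly convex case. Let $F_\lambda=F+\frac\lambda2\|\cdot\|^2$ have minimizer $\mathbf w_\lambda$. Then $\frac\lambda2\|\mathbf w_\lambda\|^2\le\Delta$ and $\lambda\|\mathbf w-\mathbf w_\lambda\|\le\|\nabla F_\lambda(\mathbf w)\|$. Therefore

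$$\|\nabla F(\mathbf w)\|\le2\|\nabla F_\lambda(\mathbf w)\|+\sqrt{2\lambda\Delta}.\tag{4.1}$$

**Theorem 4** (Sample Complexity). *If $\sigma\ge C\epsilon$ and $\kappa=L\Delta/\epsilon^2\ge C$, then Eq. (1.3) holds.*

*Proof.* For the upper bound, apply Theorem 2 to the losses $f+\frac\lambda2\|\cdot\|^2$ with $\lambda=\epsilon^2/(8\Delta)$. The condition number is $1+8\kappa$, and $\|\nabla F(0)\|^2\le2L\Delta=2\kappa\epsilon^2$. Taking $b=\lceil C\sigma^2/\epsilon^2\rceil$ and $J=\lceil C\log\kappa\rceil$ gives $\mathbb E\|\nabla F_\lambda(A(S))\|\le\epsilon/4$. Now use Eq. (4.1).

For the lower bound, let $c,C$ be the constants of Theorem 1. Let $m$ be the largest integer with $m^{Cm}\le c^2\kappa/4$, so that $m\gtrsim\log\kappa/\log\log\kappa$. Take the instance of Theorem 1 with both integers equal to $m$. Put $G=2\epsilon/c$ and $p=G^2/\sigma^2\le1$.

Define a new problem whose loss is $p^{-1}\Delta f(G\mathbf w/\Delta;z)$ with probability $p$, and zero otherwise. Its risk is $\Delta F(G\mathbf w/\Delta)$, which has gap at most $\Delta$ and smoothness at most $G^2m^{Cm}/\Delta\le L$. The gradient variance is at most $G^2/p=\sigma^2$.

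If $n\le m/(10p)$, then with probability at least $0.9$ at most $m$ examples are drawn from the original problem. Condition on their positions and apply Theorem 1. The expected gradient norm is at least $0.81cG>\epsilon$. Hence $\mathfrak n(\epsilon)>m/(10p)$. □

**Remark 4.** The upper bound gives error $O(\sqrt{T\log n/n})$ on the class in Theorem 1. Thus Theorem 1 is tight up to a factor $\sqrt{\log n}$ for every $T$.

### 4.2. Limits of Stability in Gradients

Following [11], a deterministic algorithm is $\boldsymbol\beta$-pointwise uniformly stable in gradients if it satisfies the sensitivity condition stated before Eq. (1.1).

**Corollary 5.** *Let $C\le T\le n$, and consider the loss of Theorem 1. Suppose $A$ is $\boldsymbol\beta$-pointwise uniformly stable in gradients and $\|\nabla F_S(A(S))\|\le\epsilon_0$ for all $S$. Then*

$$\epsilon_0+\Big(\frac1n\sum_{i=1}^n\beta_i^2\Big)^{\frac12}\gtrsim\sqrt{T/n}.$$

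*Proof.* The event in Theorem 1 intersects the event in Eq. (1.1) with $\delta=0.1$. The term of order $1/\sqrt n$ is absorbed because $T\ge C$. □

For $T=n$ the right-hand side is a constant. So the asymmetry in [11] between function values and gradients cannot be removed by a better analysis or by another algorithm.

## 5. Proofs on the Lower Bound

The loss encodes $T$ mean estimation problems at geometrically decreasing scales, and a small gradient requires solving all of them. A solution to one problem must correlate with some examples more than with the population. The later problems are indexed by noisy measurements of the earlier solutions, in such a way that those examples become uninformative. The learner therefore runs out of examples. The separation of scales lets us restore convexity with a regularizer whose gradient is negligible.

### 5.1. Random Trees and Scores

Let $K,N,k\ge2$ be integers. Define sets of trees by

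$$\mathcal T_1=[K]\times[N],\qquad\mathcal T_{t+1}=[K]\times[N]\times(\mathcal T_t\times\{\pm1\})^k.$$

A tree $a\in\mathcal T_t$ has a *tag* in $[K]$, an *offset* $o(a)\in[N]$ and, if $t>1$, a list of $k$ signed children. For $j<t$ it has $k^{t-j}$ signed descendants $(a',e')\in\mathcal T_j\times\{\pm1\}$, counted with multiplicity. An example is a function $z:\bigcup_{t\le T}\mathcal T_t\to\{\pm1\}$.

Fix a $C^\infty$ function $h$ supported on $[-\frac12,\frac12]$, with $|h(x)|\le|x|$ everywhere and $h(x)=x$ on $[-\frac14,\frac14]$. Let $y=(y_1,\ldots,y_T)$ with $y_t\in\mathbb R^{\mathcal T_t}$. We define positive probability vectors $p_t$ on $\mathcal T_t$. Let $p_1$ be uniform, and put

$$h_t(a)=h\Big(\frac{y_t(a)}{\sqrt{p_t(a)}}\Big),\qquad p_{t+1}\big(\iota,o,(a_i,e_i)_{i\le k}\big)=\frac1{KN}\prod_{i=1}^kp_t(a_i)\frac{1+e_ih_t(a_i)}2.$$

Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability over $a\sim p_t$. The vector $p_t$ depends only on $y_{<t}$. Under $p_t$, the tag and the offset are uniform and are independent of each other and of the children. The signed descendants at level $j$ are independent with law $p_j(a')(1+e'h_j(a'))/2$.

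The *score* of $z$ at level $t$ is

$$s_t(y;z)=\mathbb E_t[h_t(a)z(a)].$$

The next lemma bounds its derivatives independently of $K$. Dots denote derivatives along a line through $y$ with direction $\dot y$.

**Lemma 6.** *There is an absolute constant $M\ge2$ such that, for all $y,\dot y,z$ and $t$,*

$$\dot s_t^{\,2}+|\ddot s_t|\le M\big(\|\dot y_t\|^2+B_t\big),\qquad\text{where } B_t=\sum_{j<t}\Gamma^{t-j}\|\dot y_j\|^2\text{ and }\Gamma=Mk^2.$$

*Proof.* Put $\psi_t=\log p_t(a)$ and $I_t=\mathbb E_t[\dot\psi_t^2+|\ddot\psi_t|]$, so that $I_1=0$. Let $x=y_t(a)/\sqrt{p_t(a)}$ and $\xi=\dot y_t(a)/\sqrt{p_t(a)}$. Then $\mathbb E_t\xi^2=\|\dot y_t\|^2$ and

$$\dot x=\xi-\tfrac12x\dot\psi_t,\qquad\ddot x=-\xi\dot\psi_t+x\big(\tfrac14\dot\psi_t^2-\tfrac12\ddot\psi_t\big).$$

The derivatives of $h$ are bounded and vanish for $|x|\ge\frac12$. Hence

$$\mathbb E_t\big[\dot h_t^2+|\ddot h_t|\big]\le C\big(\|\dot y_t\|^2+I_t\big).\tag{5.1}$$

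Up to a constant, $\psi_{t+1}$ is a sum of $k$ terms $\psi_t(a_i)+\log(1+e_ih_t(a_i))$, where $a_i\sim p_t$ and $1+e_ih_t(a_i)\ge\frac12$. So Eq. (5.1) gives $I_{t+1}\le Ck^2(\|\dot y_t\|^2+I_t)$. If $M$ is large enough, induction gives $I_t\le B_t$. Finally,

$$\dot s_t=\mathbb E_t\big[z(\dot h_t+h_t\dot\psi_t)\big],\qquad\ddot s_t=\mathbb E_t\big[z\big(\ddot h_t+2\dot h_t\dot\psi_t+h_t(\dot\psi_t^2+\ddot\psi_t)\big)\big].$$

The claim follows from Eq. (5.1) and the Cauchy–Schwarz inequality. □

We now fix the parameters:

$$\begin{gathered}
\nu=\big\lceil10(128M)^2n/T\big\rceil,\qquad N=\lceil1408MT^2\nu\rceil,\qquad k=N^4,\\
\tau=\frac1{32M\nu},\qquad\eta=\frac1{256M\sqrt\nu},\qquad W=\frac{2M\Gamma T}{\eta}.
\end{gathered}\tag{5.2}$$

Note that $n\le T\nu$, $\eta\gtrsim\sqrt{T/n}$ and $W\le n^C$. The integer $K$ is chosen last, and is sufficiently large in terms of $n$ and $T$.

### 5.2. The Hard Distributions

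For $a\in\mathcal T_t$ and $j<t$, let $m_j(a;z)$ be the average of $e'z(a')$ over the signed descendants of $a$ at level $j$. The *label* of $a$ under $z$ is

$$\ell(a;z)=\Big(\big\lfloor N^{t-j}m_j(a;z)+o(a)/N\big\rfloor\Big)_{j<t}\in\mathcal L_t:=\{-N^T,\ldots,N^T\}^{t-1}.$$

It depends on $z$ only through the levels below $t$. It depends neither on $y$ nor on the tag of $a$.

Let $\mu=(\mu(a,\ell))$ be an array with entries in $[-1,1]$, indexed by $t\le T$, $a\in\mathcal T_t$ and $\ell\in\mathcal L_t$. We generate $z\sim\rho_\mu$ level by level. Given the lower levels, the signs $z(a)$ for $a\in\mathcal T_t$ are independent with means $\mu(a,\ell(a;z))$.

Under the prior, the entries of $\mu$ are independent with density proportional to $(1-x^2)^{\nu/2-1}$. Their second moment is $1/(\nu+1)$. Such Beta priors are standard in fingerprinting [25]. The likelihood of $S$ is

$$\prod_{i=1}^n\prod_a\frac{1+z_i(a)\mu(a,\ell(a;z_i))}2.$$

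So the entries of $\mu$ remain independent given $S$, and conjugacy gives

$$\mathbb E[\mu(a,\ell)\mid S]=\frac{\sum_{i\in U}z_i(a)}{|U|+\nu},\qquad U=\{i:\ell(a;z_i)=\ell\}.\tag{5.3}$$

For fixed $\mu$ and $y$, write $\bar z(a)=\mathbb E_z[z(a)]$ and $\bar s_t=\mathbb E_z[s_t(y;z)]$. For $a\in\mathcal T_t$, define the population label and its entry by

$$\ell^*(a)=\Big(\big\lfloor N^{t-j}\bar s_j+o(a)/N\big\rfloor\Big)_{j<t},\qquad\mu^*(a)=\mu(a,\ell^*(a)).$$

Finally, define the *exposure* of $z$ by $D_1(z)=0$ and

$$D_{t+1}(z)=\max_{j\le t}N^{t+1-j}|s_j(y;z)-\bar s_j|=N\max\big\{D_t(z),\,|s_t(y;z)-\bar s_t|\big\}.\tag{5.4}$$

The next lemma shows that fresh examples usually have the population label, while exposed examples rarely do.

**Lemma 7.** *For all $\mu$, $y$ and $t\le T$, the following hold.*

1. $\mathrm{Var}_z(s_t(y;z))\le k^{2T}/K$.
2. *For every $z$, we have $\mathbb P_t(\ell(a;z)\ne\ell^*(a))\le T(D_t(z)+2/N)$. If $D_t(z)\ge2$, then $\mathbb P_t(\ell(a;z)=\ell^*(a))\le1/N$.*
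3. $\mathbb E_t|\bar z(a)-\mu^*(a)|\le6T/N$.

*Proof.* Generate $z$ from independent uniform variables, one for each tree. Then $z(a)$ depends only on the variables attached to $a$ and its descendants. Hence $z(a)$ and $z(a')$ are independent unless some tag occurs in both trees. Each tree has at most $k^T$ nodes, and the tag of each node is uniform under $p_t$. Two independent trees therefore share a tag with probability at most $k^{2T}/K$. Expanding the variance as a double sum proves the first claim.

For the second claim, $m_j(a;z)$ is an average of $k^{t-j}$ independent signs with mean $s_j(y;z)$. Since $k=N^4$,

$$\mathbb E_t\big[N^{t-j}|m_j(a;z)-s_j(y;z)|\big]\le1/N.\tag{5.5}$$

For real $x,x'$ and uniform $o\in[N]$, the integers $\lfloor x+o/N\rfloor$ and $\lfloor x'+o/N\rfloor$ differ with probability at most $|x-x'|+1/N$. A union bound over $j$ gives the first inequality. If $D_t(z)\ge2$, choose $j$ with $N^{t-j}|s_j(y;z)-\bar s_j|\ge2$. Equal labels then force $N^{t-j}|m_j(a;z)-s_j(y;z)|>1$. By Eq. (5.5), this has probability at most $1/N$.

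For large $K$, the first claim gives $\mathbb E_zD_t(z)\le1/N$. So the labels differ with probability at most $3T/N$ over $a$ and $z$. The third claim follows because $\bar z(a)=\mathbb E_z[\mu(a,\ell(a;z))]$. □

We now show that every level has a signal, and that the learner misses it at some level.

**Lemma 8.** *Let $y$ be any randomized function of $S$ with $\|y_t\|\le\nu^{-1/2}$ for all $t$. With probability at least $0.9$,*

$$\frac1{4\nu}\le\mathbb E_t[\bar z(a)^2]\le\frac2\nu\quad\text{for all }t,\qquad\text{and}\qquad\bar s_t\le\frac\tau2\quad\text{for some }t.$$

*Proof.* Put $V_i(a,\ell)=\mathbb I_{[\ell(a;z_i)=\ell]}\,(z_i(a)-\mu(a,\ell))$ and $V_i(a)=V_i(a,\ell^*(a))$.

*Step 1: averages over tags.* Fix a level, a label $\ell$ and all of a tree $a$ except its own tag. Consider the following conditions on averages over the $K$ tags:

$$\frac1{2\nu}\le\frac1K\sum_{\text{tag}}\mu(a,\ell)^2\le\frac1\nu,\qquad\Big|\frac1K\sum_{\text{tag}}V_i(a,\ell)V_{i'}(a,\ell)\Big|\le\frac1n\quad(i\ne i').\tag{5.6}$$

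The first average has independent bounded terms with mean $1/(\nu+1)$. Given $\mu$ and the lower levels of $S$, the second has independent bounded terms with mean zero. By Hoeffding's inequality, each condition fails with probability exponentially small in $K$. For fixed $n$ and $T$, the number of conditions is polynomial in $K$. So for large $K$ they all hold with probability at least $0.95$.

The tag is uniform under $p_t$, is independent of the rest of the tree, and does not affect $\ell^*$. Thus, whatever $y$ is, Eq. (5.6) implies $1/(2\nu)\le\mathbb E_t[\mu^*(a)^2]\le1/\nu$. By Lemma 7, $\mathbb E_t[\bar z(a)^2]$ differs from this quantity by at most $12T/N\le1/(4\nu)$. This proves the first assertion. Since $|V_i|\le2$, Eq. (5.6) also gives

$$\mathbb E_t\Big[\Big(\sum_{i\in I}V_i(a)\Big)^2\Big]\le5|I|\qquad\text{for every }I\subseteq[n].\tag{5.7}$$

*Step 2: a fingerprinting identity.* Define

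$$R_t=\mathbb E_t\Big[h_t(a)\Big(\nu\mu^*(a)-\sum_{i=1}^nV_i(a)\Big)\Big].$$

Condition on $S$, on $y$, and on the entries of $\mu$ at levels below $t$. This determines $p_t$, $h_t$ and $\bar s_j$ for $j<t$. It therefore determines $\ell^*(a)$ and the set $U(a)=\{i:\ell(a;z_i)=\ell^*(a)\}$ for every $a\in\mathcal T_t$. The inner bracket equals

$$(|U(a)|+\nu)\mu^*(a)-\sum_{i\in U(a)}z_i(a).$$

By Eq. (5.3) and the product form of the posterior, these variables are conditionally centered and independent over $a$. Since $p_t(a)\le1/K$, we get $\mathbb E R_t^2\le(n+\nu)^2/K$. For large $K$, with probability at least $0.95$ we have $|R_t|\le1/N$ for all $t$. From now on, assume that this event and Eq. (5.6) hold.

*Step 3: counting exposed examples.* Say that example $i$ is *spent* at level $t$ if $D_t(z_i)<2$ and $D_{t+1}(z_i)>1$. By Eq. (5.4), the exposure grows by a factor of at least $N\ge2$ per level. So each example is spent at no more than two levels. Choose a level $t$ whose set $I$ of spent examples satisfies $|I|\le2n/T$.

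Put $s^*=\mathbb E_t[h_t\mu^*]$. Lemma 7 gives $|s^*-\bar s_t|\le3T/N$. By the definition of $R_t$,

$$\nu s^*=R_t+\sum_{i=1}^n\mathbb E_t[h_tV_i].\tag{5.8}$$

We bound the sum in three groups, using $|h_t(z_i-\mu^*)|\le1$.

- If $D_t(z_i)\ge2$, then Lemma 7 gives $|\mathbb E_t[h_tV_i]|\le1/N$.
- If $D_{t+1}(z_i)\le1$, then $D_t(z_i)\le1/N$ and $|s_t(y;z_i)-\bar s_t|\le1/N$. Removing the indicator in $V_i$ costs at most $3T/N$. Hence $|\mathbb E_t[h_tV_i]|\le|s_t(y;z_i)-s^*|+3T/N\le7T/N$.
- The remaining examples form $I$. Since $\mathbb E_t[h_t^2]\le\|y_t\|^2\le1/\nu$, Eq. (5.7) bounds their total contribution by $\sqrt{5|I|/\nu}$.

Combining these bounds with Eqs. (5.8) and (5.2), we obtain

$$\nu\bar s_t\le\sqrt{\frac{10n}{T\nu}}+\frac{1+7nT+3T\nu}N\le\frac1{128M}+\frac{11T^2\nu}N\le\frac1{64M}=\frac{\nu\tau}2.\qquad\square$$

### 5.3. Proof of Theorem 1

*Step 1: the loss.* The model is $\mathbf w=(\mathbf w_1,\ldots,\mathbf w_T)$, where $\mathbf w_t=W^{-t}y_t$. Let $\mathcal K$ be the set of models with $\|y_t\|\le\nu^{-1/2}$ for all $t$. It is a compact convex subset of the unit ball. Define

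$$q_t(\mathbf w;z)=W^{-t}\big(M\|y_t\|^2-s_t(y;z)+\tau\big),\qquad\omega(\mathbf w)=\frac{M\Gamma}W\sum_{t=1}^TW^{-t}\|y_t\|^2,$$

and let

$$f_0(\mathbf w;z)=\|q(\mathbf w;z)_+\|+\omega(\mathbf w).$$

Here $q_+\in\mathbb R^T$ is the coordinatewise positive part of $q=(q_1,\ldots,q_T)$. Summing geometric series gives

$$\sum_tW^{-t}B_t\le\frac{2\Gamma}W\sum_tW^{-t}\|\dot y_t\|^2,\qquad M\sum_tW^{-2t}B_t\le\frac{2M\Gamma}{W^2}\|\dot{\mathbf w}\|^2\le\eta^2\|\dot{\mathbf w}\|^2.\tag{5.9}$$

By Lemma 6, $\ddot q_t\ge MW^{-t}(\|\dot y_t\|^2-B_t)$. In particular, $q_t$ is convex in $y_t$ when $y_{<t}$ is fixed. The first inequality in Eq. (5.9) also shows that $\sum_t\alpha_tq_t+\omega$ is convex in $\mathbf w$ for every $\alpha\in[0,1]^T$. The function $f_0$ is the maximum of these functions over $\alpha\ge0$ with $\|\alpha\|\le1$, so it is convex.

On $\mathcal K$, the function $\omega$ has Lipschitz constant at most $2M\Gamma\sqrt T/W\le\eta$. Lemma 6 and Eq. (5.9) give $\|\dot q\|\le(2M+\sqrt M+\eta)\|\dot{\mathbf w}\|$ there. Hence $f_0$ is $5M$-Lipschitz on $\mathcal K$. Extend it by

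$$f_1(\mathbf w;z)=\min_{\mathbf u\in\mathcal K}\big\{f_0(\mathbf u;z)+6M\|\mathbf w-\mathbf u\|\big\}.$$

This function is convex, nonnegative and $6M$-Lipschitz, and it equals $f_0$ on $\mathcal K$. Let $\Pi$ be the projection onto $\mathcal K$. Since $\|\mathbf u-\Pi\mathbf w\|\le\|\mathbf u-\mathbf w\|$ for $\mathbf u\in\mathcal K$,

$$f_1(\mathbf w;z)\ge f_0(\Pi\mathbf w;z)+M\|\mathbf w-\Pi\mathbf w\|.\tag{5.10}$$

Let $f$ be the Moreau envelope of $f_1$ with parameter $r=\tau W^{-T}/(288M^2)$. It is convex, nonnegative, $6M$-Lipschitz and $1/r$-smooth, where $1/r\le n^{CT}$. Moreover,

$$f_1-\tau W^{-T}/16\le f\le f_1.\tag{5.11}$$

We have $f(0;z)\le1$. By Eqs. (5.10) and (5.11), $F$ has a minimizer within distance $1$ of $\mathcal K$. So $f/(6M)$ has the first property in Theorem 1.

*Step 2: a descent direction.* Let $\mathbf w=A(S)$, and let $y$ correspond to $\mathbf u=\Pi\mathbf w$. Assume that the event of Lemma 8 holds. Put $\bar q=\mathbb E_z[q]$ and $Q=\|\bar q(\mathbf u)_+\|$. Since $\bar s_t\le\tau/2$ for some $t$,

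$$Q\ge\tau W^{-T}/2.\tag{5.12}$$

For each $t$, let $y_t^\circ(a)=\sqrt{p_t(a)}\,\bar z(a)/(2M)$, where $p_t$ is computed from $y_{<t}$. Lemma 8 gives $\|y_t^\circ\|\le\nu^{-1/2}$. Since $|\bar z|/(2M)\le\frac14$, it also gives

$$\bar q_t(y_{<t},y_t^\circ)=W^{-t}\Big(\tau-\frac{\mathbb E_t[\bar z^2]}{4M}\Big)\le-\tau W^{-t}.$$

Set

$$y_t'=y_t+\theta_t(y_t^\circ-y_t),\qquad\theta_t=\frac{\bar q_t(\mathbf u)_+}{\bar q_t(\mathbf u)_++\tau W^{-t}}.$$

Convexity in $y_t$ gives $\bar q_t(y_{<t},y_t')\le0$. Let $\mathbf u'\in\mathcal K$ correspond to $y'$. Then

$$\|\mathbf u'-\mathbf u\|\le\frac{2Q}{\tau\sqrt\nu}=\frac Q{4\eta}.\tag{5.13}$$

By Lemma 6, replacing $y_{<t}$ with $y'_{<t}$ changes $\bar q_t$ by at most $W^{-t}\sqrt{MB_t}$, where $B_t$ is computed with $\dot y=y'-y$. Thus Eq. (5.9) gives $\|\bar q(\mathbf u')_+\|\le\eta\|\mathbf u'-\mathbf u\|\le Q/4$. Also, $|\omega(\mathbf u')-\omega(\mathbf u)|\le Q/4$. So $\|\bar q_+\|+\omega$ decreases by at least $Q/2$ from $\mathbf u$ to $\mathbf u'$.

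*Step 3: conclusion.* By Lemma 7, $\mathbb E_z[f_0]$ differs from $\|\bar q_+\|+\omega$ by at most $k^T/\sqrt K$ at every point. For large $K$ this is at most $\tau W^{-T}/32$. Eqs. (5.10)–(5.13) now give

$$F(\mathbf w)-F(\mathbf u')\ge M\|\mathbf w-\mathbf u\|+\frac Q2-\frac{\tau W^{-T}}8\ge M\|\mathbf w-\mathbf u\|+\frac Q4\ge\eta\|\mathbf w-\mathbf u'\|.$$

The left-hand side is positive, so $\mathbf w\ne\mathbf u'$. By convexity of $F$, we get $\|\nabla F(\mathbf w)\|\ge\eta\gtrsim\sqrt{T/n}$. Dividing the loss by $6M$ completes the proof. □

## 6. Proofs on the Upper Bounds

### 6.1. Proof of Theorem 2

We first collect three properties of proximal gradients.

**Lemma 9.** *Under Assumption 1, for all $r>0$ and $\mathbf w$,*

$$\|g_r(\mathbf w;z)\|\le\|\nabla f(\mathbf w;z)\|,\qquad\mathbb E_z\|g_r(\mathbf w;z)-\bar g_r(\mathbf w)\|^2\le\sigma^2,\tag{6.1}$$

$$\|\bar g_r(\mathbf w)-\nabla F(\mathbf w)\|^2\le\frac{Lr}2\big(\sigma^2+\|\nabla F(\mathbf w)\|^2\big).\tag{6.2}$$

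*Proof.* Write $g=g_r(\mathbf w;z)$, so that $g=\nabla f(\mathbf w-rg;z)$. Monotonicity of $\nabla f$ gives $\langle\nabla f(\mathbf w;z)-g,g\rangle\ge0$, which proves the first inequality.

Let $\mathbf x$ be the proximal point of $F$ at $\mathbf w$, so that $\mathbf x=\mathbf w-r\nabla F(\mathbf x)$. Monotonicity gives $\langle g-\nabla f(\mathbf x;z),\nabla F(\mathbf x)-g\rangle\ge0$. Hence $\|g-\nabla F(\mathbf x)\|\le\|\nabla f(\mathbf x;z)-\nabla F(\mathbf x)\|$. Since $\mathbf x$ does not depend on $z$, this proves the variance bound.

For any $\mathbf u$, two applications of convexity give

$$f(\mathbf u;z)\ge f(\mathbf w-rg;z)+\langle g,\mathbf u-\mathbf w+rg\rangle\ge f(\mathbf w;z)+\langle g,\mathbf u-\mathbf w\rangle-\frac r4\|\nabla f(\mathbf w;z)\|^2.$$

Take expectations, bound $F(\mathbf u)$ from above by smoothness, and choose $\mathbf u=\mathbf w+(\bar g_r(\mathbf w)-\nabla F(\mathbf w))/L$. This yields Eq. (6.2). □

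*Proof of Theorem 2.* All second moments below are finite, by Eq. (6.1), smoothness and induction. In Eq. (3.1), put

$$\mathbf g=g_{r_{t-1}}(\mathbf w_{t-1};z_t),\quad\mathbf g'=g_{r_t}(\mathbf w_t;z_t),\quad\boldsymbol\delta_t=\mathbf g'-\mathbf g,\quad\mathbf u_t=\tfrac18\mathbf v_{t-1}+\boldsymbol\delta_t-\gamma\mathbf g'.$$

The vectors $\mathbf g'$ and $\mathbf g$ are gradients of $f(\cdot;z_t)$ at two points whose difference is $-r_{t-1}\mathbf u_t$. Strong convexity gives $\langle\boldsymbol\delta_t,\mathbf u_t\rangle\le-\lambda r_{t-1}\|\mathbf u_t\|^2$. Using $2\langle\boldsymbol\delta_t,\mathbf g'\rangle=\|\mathbf g'\|^2-\|\mathbf g\|^2+\|\boldsymbol\delta_t\|^2$, we obtain

$$\|\mathbf v_t\|^2\le\|\mathbf v_{t-1}\|^2-(15-8\gamma)\|\boldsymbol\delta_t\|^2+8\gamma\big(\|\mathbf g'\|^2-\|\mathbf g\|^2\big)-16\lambda r_{t-1}\|\mathbf u_t\|^2.\tag{6.3}$$

Both $\mathbf w_{t-1}$ and $\mathbf w_t$ are determined before $z_t$ is drawn. So $\mathbf v_t-\bar g_{r_t}(\mathbf w_t)$ is a martingale, and

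$$\mathbb E\|\mathbf v_m-\bar g_{r_m}(\mathbf w_m)\|^2\le\mathbb E\|\mathbf v_0-\bar g_{r_0}(\mathbf w_0)\|^2+\sum_{t=1}^m\mathbb E\|\boldsymbol\delta_t\|^2.\tag{6.4}$$

*First phase.* Here $\gamma=0$ and $\lambda r_0=1/b$. Since $\|\mathbf u_t\|^2\ge\|\mathbf v_{t-1}\|^2/128-\|\boldsymbol\delta_t\|^2$, Eq. (6.3) gives

$$\|\mathbf v_t\|^2\le\Big(1-\frac1{8b}\Big)\|\mathbf v_{t-1}\|^2-14\|\boldsymbol\delta_t\|^2.$$

For $m=24b$, it follows that $\|\mathbf v_m\|^2\le\|\mathbf v_0\|^2/20$ and $\sum_t\|\boldsymbol\delta_t\|^2\le\|\mathbf v_0\|^2/14$. Given $\mathbf w_0$, the vector $\mathbf v_0$ has mean $\bar g_{r_0}(\mathbf w_0)$ and variance at most $\sigma^2/b$. So Eq. (6.4) shows that each round satisfies

$$\mathbb E\|\bar g_{r_0}(\mathbf w_m)\|^2\le\tfrac12\mathbb E\|\bar g_{r_0}(\mathbf w_0)\|^2+3\sigma^2/b.$$

Let $E_0$ be the value of $\mathbb E\|\bar g_{r_0}\|^2$ after $J$ rounds. Bounding $\bar g_{r_0}(0)$ by Eq. (6.2), we get

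$$E_0\le\frac{6\sigma^2}b+\frac{3L}{2^J\lambda}\Big(\|\nabla F(0)\|^2+\frac{\sigma^2}b\Big).\tag{6.5}$$

*Second phase.* Now $\gamma=1/b$, $\mathbf v_0=0$ and $m=\lceil b\log(L/\lambda)\rceil$. Let $\phi_t=\mathbb E\|g_{r_t}(\mathbf w_t;z)\|^2$, where $z$ is an independent example. Since $z_t$ is fresh,

$$\mathbb E\big[\|\mathbf g'\|^2-\|\mathbf g\|^2\big]=\phi_t-\phi_{t-1}.$$

Thus Eq. (6.3) telescopes in expectation. With $V=\sigma^2+\mathbb E\|\nabla F(\mathbf w_m)\|^2$, Eq. (6.1) gives

$$\mathbb E\|\mathbf v_m\|^2+14\sum_{t=1}^m\mathbb E\|\boldsymbol\delta_t\|^2\le\frac{8\phi_m}b\le\frac{8V}b.$$

By Eq. (6.4), $\mathbb E\|\mathbf v_m-\bar g_{r_m}(\mathbf w_m)\|^2\le E_0+V/b$. Since $r_m\le1/(bL)$, Eq. (6.2) gives $\mathbb E\|\bar g_{r_m}(\mathbf w_m)-\nabla F(\mathbf w_m)\|^2\le V/(2b)$. Adding the three errors,

$$\mathbb E\|\nabla F(\mathbf w_m)\|^2\le3E_0+\frac{29}b\big(\sigma^2+\mathbb E\|\nabla F(\mathbf w_m)\|^2\big).$$

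Since $b\ge60$, the last term can be absorbed. Eq. (6.5) completes the proof. □

### 6.2. Proof of Theorem 3

We may assume $d\le n$, since $\|\nabla F\|\le G$. Put $\epsilon=G\sqrt{d/n}$ and $\lambda=\epsilon^2/(2\Delta)$. By Eq. (4.1), it suffices to obtain $\mathbb E\|\nabla F_\lambda(A(S))\|\lesssim\epsilon$.

Convolve each loss with a $C^\infty$ probability density supported in the ball of radius $\epsilon/L$. This preserves convexity and the Lipschitz constant, and changes $\nabla F$ by at most $\epsilon$. So we may assume that the losses are $C^\infty$. Define

$$\Phi(\mathbf w)=\sum_{j=1}^n\nabla f(\mathbf w;z_j)+n\lambda\mathbf w,\qquad\Phi_i(\mathbf w)=\Phi(\mathbf w)-\nabla f(\mathbf w;z_i).$$

These maps are gradients of $C^\infty$ strongly convex functions, so they are diffeomorphisms of $\mathbb R^d$. Let $\xi$ have density $\varphi(\xi)\propto e^{-\|\xi\|/s}$, so that $\mathbb E\|\xi\|=ds$. The algorithm returns $\hat{\mathbf w}=\Phi^{-1}(\xi)$. For the analysis, let $\hat{\mathbf w}_i=\Phi_i^{-1}(\xi)$, which is independent of $z_i$.

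*Step 1: stability.* Fix $S$. Write $H_i=\nabla^2f(\mathbf w;z_i)$ and $H=\sum_iH_i+n\lambda I$. The densities of $\hat{\mathbf w}$ and $\hat{\mathbf w}_i$ are

$$\pi=\varphi(\Phi)\det H,\qquad\pi_i=\varphi(\Phi_i)\det(H-H_i).$$

We have $\varphi(\Phi_i)\ge e^{-G/s}\varphi(\Phi)$. Also, $\det(I-B)\ge1-\operatorname{tr}B$ whenever $0\preceq B\preceq I$. Therefore

$$\pi_i/\pi\ge1-\operatorname{tr}(H^{-1}H_i)-G/s.$$

Since $\sum_i\operatorname{tr}(H^{-1}H_i)\le d$ at every point,

$$\frac1n\sum_{i=1}^n\mathrm{TV}(\pi,\pi_i)=\frac1n\sum_{i=1}^n\int(\pi-\pi_i)_+\le\frac dn+\frac Gs.\tag{6.6}$$

*Step 2: generalization.* Let $\mathbf u(\mathbf w)$ be the unit vector in the direction of $\nabla F_\lambda(\mathbf w)$, or zero if this gradient vanishes. Put

$$\chi_i(\mathbf w)=\langle\mathbf u(\mathbf w),\nabla F(\mathbf w)-\nabla f(\mathbf w;z_i)\rangle.$$

Then $|\chi_i|\le2G$ and $\mathbb E\chi_i(\hat{\mathbf w}_i)=0$. Since $\Phi(\hat{\mathbf w})=\xi$,

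$$\frac1n\sum_{i=1}^n\chi_i(\hat{\mathbf w})=\|\nabla F_\lambda(\hat{\mathbf w})\|-\frac{\langle\mathbf u(\hat{\mathbf w}),\xi\rangle}n.$$

Taking expectations and using Eq. (6.6), we get

$$\mathbb E\|\nabla F_\lambda(\hat{\mathbf w})\|\le\frac{ds}n+4G\Big(\frac dn+\frac Gs\Big).$$

For $s=2G\sqrt{n/d}$, the right-hand side is at most $8\epsilon$. □

## 7. Conclusion

For convex losses, generalization in gradients is strictly harder than generalization in function values. In unrestricted dimension its sample complexity grows almost linearly in $\log\kappa$, and a one-pass proximal method attains this growth. In fixed dimension, Lipschitz losses incur no cost for poor smoothness.

Two gaps remain. We do not know whether the factor $\log\log\kappa$ in Eq. (1.3) can be removed. Also, the dimension of our hard instance is at least doubly exponential in $T$, while Theorem 3 shows only that it must be at least of order $T$. The exact smoothness-free rate as a function of the dimension is open.
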